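# On the complexity of interval data minmax regret problems on matroids solvable by dynamic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minmax regret problem of choosing a base of a matroid on $m$ elements whose weights lie in given intervals. We solve it exactly in time $(mW)^{O(\log W)}$ for every matroid whose bases are recognized by a given deterministic dynamic program with $W$ states on a binary tree, for example by an ordered decision diagram. Under the Exponential Time Hypothesis the logarithmic exponent is necessary, even for spanning trees. The same algorithm is polynomial for laminar matroids, for selection under flow constraints in networks of bounded treewidth, and for matroids of bounded branch-width represented over a fixed finite field. For minor-closed classes of the last two kinds, unbounded width makes the problem strongly NP-hard. Finally, consider families assembled by 2-sums from a fixed finite set of blocks, each consisting of sets of equal size, with the uniform matroid $U_{2,3}$ among them. For such families the problem is polynomial if all blocks are matroids, and NP-hard otherwise.

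**Key words.** robust optimization – minmax regret – matroid – dynamic programming – complexity

## 1. Introduction

In an interval data minmax regret problem, each weight is known only to lie in an interval. One seeks a feasible solution whose largest possible loss, relative to the best solution in hindsight, is as small as possible.

Averbakh [3] proved that this problem is polynomially solvable when the feasible solutions are the $p$-element subsets of a set, that is, the bases of a uniform matroid. He expressed the hope that polynomial algorithms for many other problems would follow. Few did. Conde [7] improved the running time, and polynomial algorithms were found for representatives selection [8] and global minimum cut [1]. Escoffier, Monnot and Spanjaard [10] identified tractable instances that are close to trivial ones. Most other results are negative; see [17] for a survey and [19,21] for recent inapproximability bounds.

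Two negative results make the selection problem look isolated. Selection can be solved by the greedy algorithm, but so can the spanning tree problem, whose regret version is strongly NP-hard [2,4]. Selection can also be solved by a small dynamic program, but so can the shortest path problem in series-parallel digraphs, whose regret version is NP-hard [18].

We show that the two properties *together* always give an exact quasi-polynomial algorithm. We model a dynamic program as a deterministic *tree program* with at most $W$ states at each node of a binary tree (Sect. 2). This model contains ordered binary decision diagrams, studied for matroids in [9,26], and is closely related to the decomposition width of Král' [20]. Our results are the following.

1) If the bases of a matroid are given by a tree program, the regret problem is solvable in time $(mW)^{O(\log W)}$ (Theorem 1). No other assumption on the matroid or the intervals is needed.

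2) Under the Exponential Time Hypothesis (ETH), time $N^{o(\log N)}$, where $N=mW$, is impossible (Theorem 3). Under ETH this problem is therefore neither polynomially solvable nor NP-hard.

3) The algorithm is polynomial when the rank function splits, at every node of the tree, into a minimum of boundedly many computable terms (Theorem 2). This covers the nested and tree constraints of resource allocation [15], network constraints of bounded treewidth, and bounded branch-width over a fixed finite field. It also covers minimizing the weight of late unit-time jobs with interval weights and arbitrary due dates. We know of no earlier polynomial algorithm for that problem; its common due date case is the problem of [3].

4) For minor-closed classes of networks, and for minor-closed classes of matroids represented over a fixed finite field, the problem is polynomial if the width is bounded and strongly NP-hard otherwise (Theorem 4).

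5) Among families assembled by 2-sums from a fixed finite set of equicardinal blocks that includes $U_{2,3}$, the problem is polynomial if all blocks are matroids and NP-hard otherwise (Theorem 5).

The obstacle to a direct dynamic program is that a partial solution presents the adversary with a whole table of costs, and exponentially many such tables can be incomparable. We show that, in a matroid, the statement "this is the adversary's best reply" is a polynomial of low degree in a small set of rank tests. Gaussian elimination then leaves few partial solutions. Two tools are borrowed: pruning by minimum-cost linear bases [6], and interpolation on set families of small VC-dimension [12,27].

Section 2 contains the definitions, and Sect. 3 the algorithm. The polynomial cases are derived in Sect. 4 and the lower bounds in Sect. 5.

## 2. Notation and definitions

Let $E$ be a set of $m\ge2$ elements and $\mathcal A$ a nonempty family of *feasible* subsets of $E$. Each $e\in E$ has an interval $[w_e^-,w_e^+]$ with integer endpoints. A *scenario* $S$ selects one weight from each interval. Let $F(S,X)$ be the weight of $X$ under $S$, let $F^*(S)=\min_{Y\in\mathcal A}F(S,Y)$, and let
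$$Z(X)=\max_S\,\bigl(F(S,X)-F^*(S)\bigr).$$

**Problem ROB.** Given $\mathcal A$ and the intervals, find a feasible set $X$ with the least value of $Z(X)$.

The optimal value is denoted $Z^*$. Additions and comparisons of weights are counted as single steps. We write $[i:j]=\{i,\dots,j\}$.

Let $S^*(X)$ be the scenario with weights $w_e^+$ on $X$ and $w_e^-$ elsewhere, and put
$$c(X,Y)=\sum_{e\in X\setminus Y}w_e^+-\sum_{e\in Y\setminus X}w_e^-.$$
For any $Y$, the difference $F(S,X)-F(S,Y)$ is largest at $S=S^*(X)$, where it equals $c(X,Y)$. Hence, as in [3, Lemma 1],
$$Z(X)=F(S^*(X),X)-F^*(S^*(X))=\max_{Y\in\mathcal A}c(X,Y).\tag{1}$$

Except in Theorem 5, $\mathcal A$ is the family of bases of a matroid $M$ with rank function $r$; see [24] for matroid theory. Sort the $2m$ endpoints in nondecreasing order, breaking ties once and for all. For any $X\subseteq E$, let $t_X(e)\in[1:2m]$ be the position of $w_e^+$ if $e\in X$, and the position of $w_e^-$ otherwise. Let $Y^*(X)$ be the base found by the greedy algorithm in the order $t_X$:
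$$e\in Y^*(X)\iff r(P\cup\{e\})>r(P),\quad\text{where }P=\{f\in E: t_X(f)<t_X(e)\}.\tag{2}$$
Call $\sum_{e\in Y}2^{t_X(e)}$ the *$X$-weight* of $Y$. Distinct sets have distinct $X$-weights. The optimality of the greedy algorithm and (1) give the following.

**Observation 1.** $Y^*(X)$ is the unique base of minimum $X$-weight. If $X$ is a base, then $Z(X)=c(X,Y^*(X))$.

A *tree over $E$* is a rooted binary tree whose leaves are the elements of $E$. For a node $v$, let $E_v$ be the set of leaves below $v$, and let $\bar E_v=E\setminus E_v$.

A *tree program of width $W\ge2$* consists of such a tree, a set of at most $W$ states for each node, and the following explicit data:

- for each leaf $e$, a state for $\emptyset$ and a state for $\{e\}$;
- for each other node, a table giving its state as a function of the states of its two children;
- a set of accepting states at the root.

Every $C\subseteq E_v$ thus receives a state $\sigma_v(C)$. The program *recognizes* $\mathcal A$ if it accepts exactly the feasible sets. An ordered decision diagram is a tree program that reads one element at a time. Uniform matroids have programs of width $m+1$, with $\sigma_v(C)=|C|$.

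**Observation 2.** If $\sigma_v(C)=\sigma_v(C')$ and $D\subseteq\bar E_v$, then $C\cup D$ is feasible if and only if $C'\cup D$ is. For given weights, a cheapest set in each attainable state of each node can be found by the usual bottom-up recursion, in time polynomial in $m$ and $W$.

A family $\Lambda$ of sets *shatters* $J$ if every subset of $J$ has the form $I\cap J$ with $I\in\Lambda$. The *VC-dimension* of $\Lambda$ is the largest size of a shattered set. It is at most $\log_2|\Lambda|$.

## 3. The case of matroids given by a tree program

We describe the algorithm in a form that also serves Sect. 4. A tree over $E$ is fixed, and we assume the following.

**Assumption 1 (labels).** For each node $v$, every $C\subseteq E_v$ has a label $\kappa_v(C)$, and there are at most $L$ labels. If $\kappa_v(C)=\kappa_v(C')$, then $|C|=|C'|$ and $r(C\cup D)=r(C'\cup D)$ for all $D\subseteq\bar E_v$.

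**Assumption 2 (lists).** For each node $v$ and each $X\subseteq E_v$, there is a family $\Lambda_v(X)$ of subsets of $E_v$ that contains $Y^*(X\cup D)\cap E_v$ for every $D\subseteq\bar E_v$. Its VC-dimension is at most $d$, where $d\ge1$.

Let $\tau$ bound the time needed to compute one rank, one label or one list. By Assumption 1, whether $C\cup D$ is a base depends only on $\kappa_v(C)$ and $D$.

The next lemma is known [12,27]; we include its short proof.

**Lemma 1.** *Let $\Lambda$ have VC-dimension at most $d$. Every function from $\Lambda$ to $GF(2)$ is a multilinear polynomial of degree at most $d$ in the coordinates $y_e$ of the incidence vector.*

*Proof.* Represent the function by some multilinear polynomial. Suppose it contains a monomial $\prod_{e\in J}y_e$ with $|J|>d$. Some $K\subseteq J$ is not of the form $I\cap J$ with $I\in\Lambda$. Thus $\prod_{e\in K}y_e\prod_{e\in J\setminus K}(1+y_e)$ vanishes on $\Lambda$. Adding this product replaces the monomial by monomials of lower degree. Repeat until no such monomial remains. □

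In particular $|\Lambda_v(X)|\le(m+1)^d$, and the polynomial can be found by Gaussian elimination in time $m^{O(d)}$.

A *pair at $v$* is a pair $(X,Y)$ of subsets of $E_v$. It represents a part of our solution and a part of the adversary's reply. Its *cost* is $c(X,Y)$ and its *type* is $(\kappa_v(X),\kappa_v(Y))$. For $D,D'\subseteq\bar E_v$, we say that $(D,D')$ *completes* $(X,Y)$ if
$$X\cup D\text{ is a base}\quad\text{and}\quad Y^*(X\cup D)=Y\cup D'.$$

For the node $v$, introduce a variable $\xi_{t,a,b}$ for each $t\in[1:2m]$ and each two labels $a,b$. Given a pair $(X,Y)$ with $Y\in\Lambda_v(X)$, define its *fingerprint* $\Phi_{X,Y}$ in two steps.

First, use Lemma 1 to find a polynomial of degree at most $d$ in the variables $y_e$, $e\in E_v$, that equals $1$ at $Y$ and $0$ at all other members of $\Lambda_v(X)$. Second, for each $e\in E_v$ put
$$P_e=\{f\in E_v:t_X(f)<t_X(e)\},\tag{3}$$
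and replace $y_e$ by $\xi_{t,a,b}$, where $t=t_X(e)$, $a=\kappa_v(P_e)$ and $b=\kappa_v(P_e\cup\{e\})$.

All fingerprints at $v$ lie in a vector space over $GF(2)$ of dimension at most $(2mL^2+1)^d$.

For $D\subseteq\bar E_v$, put $D_t=\{f\in\bar E_v:t_D(f)<t\}$ and define a point $\xi(D)$ by
$$\xi_{t,a,b}(D)=r(C_b\cup D_t)-r(C_a\cup D_t)\pmod 2,$$
where $C_a,C_b\subseteq E_v$ have labels $a,b$. By Assumption 1 the choice of $C_a$ and $C_b$ is immaterial. The point $\xi(D)$ does not depend on $(X,Y)$. It is used only in the analysis.

**Observation 3.** $\Phi_{X,Y}(\xi(D))=1$ if and only if $Y^*(X\cup D)\cap E_v=Y$.

*Proof.* Let $e\in E_v$ and $t=t_X(e)$. The elements preceding $e$ in the order $t_{X\cup D}$ form the set $P_e\cup D_t$. By (2), the variable substituted for $y_e$ equals $1$ at $\xi(D)$ exactly when $e\in Y^*(X\cup D)$. So the interpolating polynomial is evaluated at $Y^*(X\cup D)\cap E_v$, which belongs to $\Lambda_v(X)$. □

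**Algorithm 1.** Process the nodes from the leaves to the root. At each node $v$, compute a set $R_v$ of pairs as follows.

1. Form the *candidates*. At a leaf, these are all four pairs. At a node with children $v_1,v_2$, they are the pairs $(X_1\cup X_2,Y_1\cup Y_2)$ with $(X_i,Y_i)\in R_{v_i}$.
2. Discard each candidate $(X,Y)$ with $Y\notin\Lambda_v(X)$. Compute the fingerprints of the others.
3. Scan the remaining candidates in order of nondecreasing cost. Put a candidate into $R_v$ unless its fingerprint is a linear combination of the fingerprints of pairs of the same type already in $R_v$.

At the root, take a cheapest retained pair $(X,Y)$ such that $X$ is a base and $Y=Y^*(X)$. Output $X$.

**Lemma 2.** *If $(D,D')$ completes a pair $(X,Y)$ at $v$, then it completes a pair in $R_v$ of cost at most $c(X,Y)$.*

*Proof.* We use induction on the tree. We first show that $(X,Y)$ may be assumed to be a candidate. This is clear at a leaf. Otherwise, split $(X,Y)$ into pairs $(X_1,Y_1)$ and $(X_2,Y_2)$ at the two children. Then $(X_2\cup D,Y_2\cup D')$ completes $(X_1,Y_1)$. By induction, we can replace $(X_1,Y_1)$ by a member of $R_{v_1}$ with the same completion and no larger cost. We then replace $(X_2,Y_2)$ in the same way. Costs are additive, so the result is a candidate of no larger cost that is completed by $(D,D')$.

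By Assumption 2, this candidate $(X,Y)$ survives step 2. If it is retained in step 3, we are done. Otherwise $\Phi_{X,Y}$ is a sum of fingerprints of retained pairs of the same type and no larger cost. Since $\Phi_{X,Y}(\xi(D))=1$, one of these pairs, say $(X',Y')$, satisfies $\Phi_{X',Y'}(\xi(D))=1$. By Observation 3,
$$Y^*(X'\cup D)=Y'\cup D''\quad\text{for some }D''\subseteq\bar E_v.$$

The set $X'\cup D$ is a base because $\kappa_v(X')=\kappa_v(X)$. It remains to show that $D''=D'$. By Observation 1, $D'$ is the unique set of minimum $D$-weight among the subsets of $\bar E_v$ that extend $Y$ to a base. Likewise, $D''$ is the unique such set for $Y'$. Since $\kappa_v(Y)=\kappa_v(Y')$, the same subsets extend $Y$ and $Y'$. Hence $D''=D'$. □

**Lemma 3.** *Under Assumptions 1 and 2, Algorithm 1 solves Problem ROB in time $\tau\,(mL)^{O(d)}$.*

*Proof.* At the root, $(\emptyset,\emptyset)$ completes exactly the pairs $(X,Y^*(X))$ with $X$ a base. Such a pair has cost $Z(X)$. Applying Lemma 2 to an optimal $X$ proves correctness.

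Retained fingerprints of one type are linearly independent, so $|R_v|\le L^2(2mL^2+1)^d$. Each node therefore has $(mL)^{O(d)}$ candidates, and each candidate is processed in time $\tau(mL)^{O(d)}$. □

**Theorem 1.** *If the bases of a matroid are given by a tree program of width $W$, then Problem ROB can be solved in time $(mW)^{O(\log W)}$.*

*Proof.* The rank $r(C)$ is the maximum of $|C\cap Y|$ over bases $Y$, so it can be computed by Observation 2.

*Labels.* Given $C\subseteq E_v$, compute greedily a maximal independent subset $I$ of $C$. Compute also a set $J\subseteq E_v\setminus C$ that extends a maximal independent subset of $C\cup\bar E_v$ to a base of $M$. Define
$$\kappa_v(C)=\bigl(|C|,\ r(C),\ \sigma_v(I\cup J)\bigr).$$

Let $D\subseteq\bar E_v$. Adding $J$ raises the rank of $C\cup\bar E_v$ by $|J|$, so by submodularity it raises the rank of $C\cup D$ by $|J|$. Thus $r(I\cup J\cup D)=r(C\cup D)+|J|$. It follows that $I\cup J\cup D$ is a base of $M$ if and only if
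$$|D|=r(C\cup D)-r(C)=r(C\cup\bar E_v)-r(C).$$
This condition says that $D$ is a base of the minor $(M/C)|\bar E_v$.

By Observation 2, the state $\sigma_v(I\cup J)$ therefore determines this minor. It then determines the rank function of the minor, which is $D\mapsto r(C\cup D)-r(C)$. So Assumption 1 holds with $L=(m+1)^2W$.

*Lists.* For each attainable state of $v$, put into $\Lambda_v(X)$ the subset of $E_v$ of minimum $X$-weight with that state. The set $Y^*(X\cup D)\cap E_v$ is one of these. Otherwise, replacing it by a lighter set with the same state would contradict Observation 1. Since $|\Lambda_v(X)|\le W$, Assumption 2 holds with $d=\lfloor\log_2W\rfloor$.

Ranks, labels and lists are computable in time polynomial in $m$ and $W$. Lemma 3 completes the proof. □

## 4. Polynomially solvable cases

Theorem 1 gives a polynomial bound when $W$ is constant. For uniform matroids $W$ grows with $m$, but the lists can be chosen with bounded VC-dimension. The reason is that the rank of a disjoint union is $\min\{|C|+|D|,\,p\}$, a minimum of only two terms.

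A *splitting of order $k$* at a node $v$ consists of nonnegative integer functions $f_1,\dots,f_k$ on subsets of $E_v$ and $g_1,\dots,g_k$ on subsets of $\bar E_v$ such that
$$r(C\cup D)=\min_{i\in[1:k]}\bigl(f_i(C)+g_i(D)\bigr)\qquad(C\subseteq E_v,\ D\subseteq\bar E_v).\tag{4}$$

**Theorem 2.** *Fix $k$. Suppose a tree over $E$ is given with a splitting of order $k$ at every node, and that $r$ and the functions $f_i$ are computable in polynomial time. Then Problem ROB is polynomially solvable.*

*Proof.* Since $r\le m$, replacing all values above $m$ by $m$ preserves (4). The labels $\kappa_v(C)=(|C|,f_1(C),\dots,f_k(C))$ then satisfy Assumption 1 with $L=(m+1)^{k+1}$.

For $\gamma\in[0:m]^k$, put $\rho_\gamma(C)=\min_i(f_i(C)+\gamma_i)$. Given $X\subseteq E_v$, and with $P_e$ as in (3), define
$$I_\gamma=\{e\in E_v:\rho_\gamma(P_e\cup\{e\})>\rho_\gamma(P_e)\},\qquad \Lambda_v(X)=\{I_\gamma:\gamma\in[0:m]^k\}.$$

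Write $Y^*(X\cup D)=Y\cup D'$ with $Y\subseteq E_v$ and $D'\subseteq\bar E_v$. By Observation 1, $Y$ is the base of minimum $X$-weight of the minor $(M/D')|E_v$. For $\gamma_i=g_i(D')$, this minor has rank function $\rho_\gamma-r(D')$. The greedy algorithm in the minor therefore gives $Y=I_\gamma$.

It remains to bound the VC-dimension. We have $e\in I_\gamma$ if and only if, for some $j$ and all $i$,
$$\gamma_i-\gamma_j>f_j(P_e)-f_i(P_e\cup\{e\}).$$
Fix $n$ elements $e$. For each $(i,j)$, the corresponding $n$ inequalities compare one number with $n$ fixed thresholds, so they have at most $n+1$ joint outcomes. If the $n$ elements are shattered, then $2^n\le(n+1)^{k^2}$. Thus $d$ is bounded by a function of $k$, and Lemma 3 applies. □

We apply this to two models.

In *network selection*, we are given a digraph on a vertex set $V$. Each arc has a capacity, and each vertex $x$ has a service capacity $b_x$; all capacities are nonnegative integers. Each element of $E$ is located at a vertex. A set of elements is independent if one unit of flow can be sent from each of its elements and absorbed at vertices, within all capacities. This defines a matroid (a gammoid). By the max-flow min-cut theorem,
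$$r(C)=\min_{U\subseteq V}\Bigl(|\{e\in C: e\text{ is located outside }U\}|+\operatorname{cap}(\delta^+(U))+\sum_{x\in U}b_x\Bigr),\tag{5}$$
where $\delta^+(U)$ is the set of arcs leaving $U$. The problem of [3] is the case of a single vertex.

In the second model, $M$ is given by a matrix over $GF(q)$. Up to an additive constant, its *branch-width* is the minimum, over trees over $E$, of $\max_v\bigl(r(E_v)+r(\bar E_v)-r(E)\bigr)$.

**Corollary 1.** *For fixed $\ell$ and $q$, Problem ROB is polynomially solvable*

*a) for network selection, if the underlying undirected graph has treewidth at most $\ell$;*

*b) for matroids of branch-width at most $\ell$ given by a matrix over $GF(q)$.*

*Both statements remain true if the feasible sets are the independent sets of a prescribed size $p\le r(E)$.*

*Proof.* a) Compute a tree decomposition of width at most $\ell$ [5]. Attach each element as a leaf to a bag containing its location, and root the decomposition. Make it binary by duplicating bags, remove branches without elements, and suppress nodes with one child.

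In the resulting tree over $E$, each node $v$ determines sets $V_1,V_2$ with $V_1\cup V_2=V$ and $|V_1\cap V_2|\le\ell+1$. No arc joins $V_1\setminus V_2$ and $V_2\setminus V_1$ in either direction. The elements of $E_v$ are located in $V_1$, and those of $\bar E_v$ in $V_2$.

Once $U\cap V_1\cap V_2$ is fixed, the minimum in (5) separates into two independent minima. The first contains the terms for elements of $E_v$, vertices of $V_1$ and arcs within $V_1$. The second contains all other terms. This gives a splitting of order at most $2^{\ell+1}$, and each $f_i$ is a minimum cut value.

b) The algorithm of Oum and Seymour [23] finds in polynomial time a tree of width $O(\ell)$. At each node, the space $\Gamma=\langle E_v\rangle\cap\langle\bar E_v\rangle$ has dimension $O(\ell)$, where $\langle\cdot\rangle$ denotes the linear span. For every subspace $U$ of $\Gamma$, put
$$f_U(C)=\dim(\langle C\rangle+U)-\dim U,\qquad g_U(D)=\dim(\langle D\rangle+U).$$
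Then $r(C\cup D)\le\dim(\langle C\rangle+\langle D\rangle+U)\le f_U(C)+g_U(D)$. Equality holds for $U=\langle C\rangle\cap\langle D\rangle$, which is a subspace of $\Gamma$. The number of subspaces of $\Gamma$ depends only on $\ell$ and $q$.

Finally, the independent sets of size $p$ are the bases of the matroid with rank function $\min\{r,p\}$. For this matroid, add the term $f=0$, $g=p$ to each splitting. □

**Remark 1.** A *laminar matroid* is defined by upper bounds on $|X\cap B|$ for the members $B$ of a laminar family. It is a network selection matroid on a tree. Take a vertex for each member and for $E$, and locate each element at the smallest of these sets that contains it. Join each member to its parent by an arc whose capacity is its bound. Only the root absorbs flow. So Corollary 1 covers all laminar matroids.

For unit-time jobs on one machine, a set of jobs can be completed on time if and only if, for every $t$, it contains at most $t$ jobs with due date at most $t$. These constraints are laminar. With nonnegative weights, enlarging the on-time set cannot increase the regret, so it suffices to consider bases. After negating the weights, Corollary 1 solves the interval minmax regret version of $1|p_j=1|\sum w_jU_j$ with uncertain weights in polynomial time.

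## 5. The limits of tractability

ETH implies that 3-colorability of graphs with $\nu$ vertices cannot be decided in time $2^{o(\nu)}$ [16]. We reach Problem ROB through a constraint problem on a grid, in the manner of Marx [22].

**Theorem 3.** *Assume ETH, and let $N=mW$. No algorithm solves Problem ROB in time $N^{o(\log N)}$ for matroids given by tree programs. This holds even for graphic matroids and programs that read one element at a time.*

*Proof.* Take a 3-colorability instance with $k^2$ vertices, $k\ge2$, split into groups $V_1,\dots,V_k$ of size $k$. Let $H$ be the $k\times k$ grid graph, whose vertices we call *cells*.

A *value* of cell $(i,j)$ is a pair consisting of a 3-coloring of $V_i$ and a 3-coloring of $V_j$. Number the values from $1$ to $n=9^k$. A value is *admissible* if its two colorings coincide when $i=j$ and together color $V_i\cup V_j$ properly.

A pair of values for adjacent cells is *allowed* if both are admissible and they agree in the first component (for cells in one row) or in the second component (for cells in one column). The graph is 3-colorable if and only if the cells can be given values that form an allowed pair on every edge of $H$.

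*Reduction.* We build a multigraph $G$ with the following vertices:

- a vertex $o$ and the cells;
- a *test* $z=(uu',a,b)$ for each edge $uu'$ of $H$ and each allowed pair $(a,b)$ for it;
- *hubs*, which come in pairs: a pair $\Pi_{uu'}$ for each edge of $H$, and pairs $\Pi_{z,u}$ and $\Pi_{z,u'}$ for each test $z=(uu',a,b)$.

Let $\deg$ denote the degree in $H$. Every edge of $G$ has upper bound $4n+1$. The edges and their lower bounds are as follows.

1. Each hub is joined to $o$ by two parallel edges with lower bound $0$.
2. Each cell $u$ is joined to $o$ by two parallel edges with lower bound $n\deg u$.
3. Each test $(uu',a,b)$ is joined to $o$ by two parallel edges with lower bound $2n+1-a-b$.
4. Each test $z=(uu',a,b)$ is joined to the six hubs of $\Pi_{uu'}$, $\Pi_{z,u}$ and $\Pi_{z,u'}$, with lower bound $0$.
5. For each test $z=(uu',a,b)$, the cell $u$ is joined to both hubs of $\Pi_{z,u}$ with lower bound $a\deg u$. The cell $u'$ is joined to both hubs of $\Pi_{z,u'}$ with lower bound $b\deg u'$.

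Let $X$ be a spanning tree. It omits at least one edge of each parallel pair. So under $S^*(X)$, every hub is joined to $o$ by an edge of weight $0$. Cells and tests are pairwise nonadjacent in $G$. A minimum spanning tree therefore has weight $\sum_y\lambda_y$, where $y$ ranges over cells and tests and $\lambda_y$ is the least weight of an edge at $y$. By (1),
$$Z(X)=(4n+1)(|V(G)|-1)-\sum_y\lambda_y .$$

For each cell, $\lambda_u=x_u\deg u$ for some $x_u\in[1:n]$. For a test $z=(uu',a,b)$, we have $\lambda_z=2n+1-a-b$ if $X$ contains all six of its edges to hubs, and $\lambda_z=0$ otherwise. In the first case, call $z$ *active*.

Two active tests of the same edge $uu'$ would give a 4-cycle in $X$ through $\Pi_{uu'}$. If $z$ is active, then $X$ cannot contain both edges from $u$ to $\Pi_{z,u}$, so $x_u\le a$. Similarly $x_{u'}\le b$. Hence
$$\sum_y\lambda_y=\sum_{uu'\in E(H)}\Bigl(x_u+x_{u'}+\sum_{z\text{ a test of }uu'}\lambda_z\Bigr)\le(2n+1)|E(H)|.\tag{6}$$
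Equality requires an active test with $(a,b)=(x_u,x_{u'})$ on every edge of $H$, and thus yields a 3-coloring.

Conversely, suppose values $x_u$ form allowed pairs on all edges of $H$. Take the hub edges of the tests $(uu',x_u,x_{u'})$. At each cell $u$, take also the hub edges with lower bound less than $x_u\deg u$. Every hub meets at most one of the chosen edges, so they form a forest. Any spanning tree containing this forest attains equality in (6). Thus $Z^*$ decides 3-colorability. Moreover, $m=O(k^2n^2)=2^{O(k)}$.

*The program.* We order the edges of $G$ in segments. Visit the cells row by row. On reaching a cell $u$, list its two edges to $o$ as one segment. Then list one segment for each edge $uu'$ of $H$ leading to an earlier cell. This segment starts with the edges from $\Pi_{uu'}$ to $o$. It continues, one test at a time, with all edges incident to the test or to its four private hubs.

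The *boundary* of a prefix of this order is the set of vertices that meet both a listed and an unlisted edge. We use a standard program for spanning trees (cf. [26]). The state of a subset $C$ of the prefix is "reject" if $C$ contains a cycle. Otherwise it consists of $|C|$ and the partition of the boundary into components of $C$. The program accepts the acyclic sets of size $|V(G)|-1$.

Between segments, the boundary consists of at most $k+1$ cells and possibly $o$. The processed part of $H$ can be drawn in a disk with these cells on its border. The components of $C-o$ partition the boundary cells as some subgraph of this plane graph does. That partition is noncrossing, which leaves at most $4^{k+1}$ possibilities. The state is determined by this partition, by the set of boundary cells connected to $o$, and by $|C|$. So there are $2^{O(k)}$ states between segments.

Within a segment, the state is determined by the state at the start of the segment and three facts about the edges chosen in it. These are their number, whether they contain a cycle, and the partition they induce on at most ten vertices: $o$, $u$, $u'$, the current test, and six hubs. Hence $W=2^{O(k)}$, and the tables can be generated in time $2^{O(k)}$ by exploring the attainable states.

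Thus $N=2^{O(k)}$. An algorithm with running time $N^{o(\log N)}$ would decide 3-colorability in time $2^{o(k^2)}$, contrary to ETH. □

Next we show that Corollary 1 cannot be extended to further minor-closed classes unless P = NP. If all intervals equal $[0,1]$, then (1) gives, for every base $X$,
$$Z(X)=\max_Y|X\setminus Y|=\max_Y|Y\setminus X|=r(E\setminus X).\tag{7}$$
The reductions below make the solution isolate vertices, an idea used for general graphs in [4,19]. We need planar versions.

**Theorem 4.** *a) Let $\mathcal G$ be a minor-closed class of graphs. For network selection with underlying graph in $\mathcal G$, Problem ROB is polynomially solvable if $\mathcal G$ has bounded treewidth, and strongly NP-hard otherwise.*

*b) Let $\mathcal M$ be a minor-closed class of matroids representable over a fixed field $GF(q)$, with members given by matrices over that field. Problem ROB on $\mathcal M$ is polynomially solvable if $\mathcal M$ has bounded branch-width, and strongly NP-hard otherwise.*

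*In both cases, hardness holds with all intervals equal to $[0,1]$.*

*Proof.* The algorithms are given by Corollary 1. A minor-closed class of graphs of unbounded treewidth contains all planar graphs [25]. A minor-closed class of $GF(q)$-representable matroids of unbounded branch-width contains the cycle matroids of all planar multigraphs [14]. So it suffices to treat planar networks and planar spanning trees.

We reduce from computing the largest size $\alpha(H)$ of a stable set in a connected planar graph $H$ with at least one edge. This problem is NP-hard [13].

*Reduction for a).* Replace each edge $uu'$ of $H$ by a path $u,y,h,y',u'$. The original vertices and the *hubs* $h$ have service capacity $1$. The vertices $y,y'$ have service capacity $0$, and each has arcs of capacity $1$ to its two neighbors. There are no other arcs. Locate two elements at each hub and one at every other vertex. For an original vertex $u$, let $E(u)$ consist of the elements located at $u$ and at its neighbors.

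A base $X$ omits at least one element at each hub, so $E\setminus X$ can use the capacity of every hub. It can use in addition the capacity of an original vertex $u$ exactly when $E(u)\not\subseteq X$. By (7),
$$Z(X)=|E(H)|+|V(H)|-|\{u:E(u)\subseteq X\}|.$$

To route all of $E(u)$, one must use the capacity of $u$ and of the hubs of all edges at $u$, and this suffices. So a union of sets $E(u)$ is independent exactly when the corresponding vertices form a stable set of $H$. Hence $Z^*=|E(H)|+|V(H)|-\alpha(H)$.

*Reduction for b).* In a plane drawing of $H$, replace each edge $uu'$ by two paths of length two, and call their middle vertices *hubs*. Around each original vertex, join every two consecutive hubs by two parallel edges drawn along the corresponding angle. The resulting multigraph $G$ is planar.

Since $H$ is connected, the parallel pairs connect all hubs. For any spanning tree $X$, the hubs therefore lie in one component of $G-X$. Every original vertex either lies in that component or is isolated in $G-X$.

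Two vertices adjacent in $H$ cannot both be isolated, since $X$ would then contain a 4-cycle. Conversely, the edges of $G$ at a stable set of $H$ form disjoint stars, which extend to a spanning tree. By (7), $Z^*=|V(G)|-1-\alpha(H)$. □

We now show that the exchange axiom is essential. A *block* is a nonempty family of subsets of a finite ground set, all of the same size. Suppose the ground sets of blocks $\mathcal B_1,\mathcal B_2$ share exactly one element $z$. Their *2-sum* is the family
$$\{(B_1\cup B_2)\setminus\{z\}:\ B_i\in\mathcal B_i,\ z\text{ lies in exactly one of }B_1,B_2\},$$
on the union of the ground sets without $z$.

For a finite set $\mathcal K$ of blocks, a *$\mathcal K$-assembly* is a nonempty family obtained from copies of members of $\mathcal K$ by repeated 2-sums. It is given by the tree of these copies. Let $U_{2,3}$ be the block of all two-element subsets of a three-element set.

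**Theorem 5.** *Let $\mathcal K$ be a fixed finite set of blocks containing $U_{2,3}$. If every member of $\mathcal K$ is the base family of a matroid, then Problem ROB is polynomially solvable for $\mathcal K$-assemblies. Otherwise it is NP-hard.*

*Proof.* Every $\mathcal K$-assembly has a tree program of constant width. To see this, root the tree of copies. For the part below a shared element $z$, record which of the two options, using $z$ or not, are consistent with the chosen elements. Within a copy, combine its boundedly many elements and children one at a time.

A nonempty 2-sum of matroids is a matroid [24]; if $z$ is a loop or a coloop, it is a direct sum of minors. So the first statement follows from Theorem 1.

Now suppose $\mathcal B\in\mathcal K$ is not a matroid. We use a failure of exchange to send one signal in two directions, an idea due to Feder [11]. There are $B_1,B_2\in\mathcal B$ and $a\in B_1\setminus B_2$ such that $(B_1\setminus\{a\})\cup\{b\}\notin\mathcal B$ for all $b\in B_2\setminus B_1$. For these $B_1$ and $a$, choose $B_2$ with $|B_2\setminus B_1|$ least. Then $|B_2\setminus B_1|\ge2$.

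Call $B\in\mathcal B$ *intermediate* if $B_1\cap B_2\subseteq B\subseteq B_1\cup B_2$. If $B$ is intermediate and $a\notin B$, then $B$ is another choice for $B_2$. Minimality gives $B\supseteq B_2$, so $B=B_2$. Fix distinct $b,b'\in B_2\setminus B_1$, and put $T=(B_1\setminus B_2)\setminus\{a\}$. This set is nonempty.

*Reduction.* We use PARTITION [13], with positive integers $s_1,\dots,s_n$ of sum $\theta$. Take $n$ copies of $\mathcal B$. For $i<n$, identify $b$ in copy $i$ with $a$ in copy $i+1$. Identify $b'$ in copy $i$ with one element of a new copy of $U_{2,3}$, whose other elements we call $e_i,f_i$. Form the 2-sums along all identified elements. Let $a_1$ denote the element $a$ of the first copy.

The assembly contains two kinds of special feasible sets:

- *On-sets* use $B_1$ in every copy. They contain $a_1$ and exactly one of $e_i,f_i$ for each $i$, with all $2^n$ choices possible.
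- The *off-set* uses $B_2$ in every copy. It omits $a_1$ and contains all $e_i$ and $f_i$.

We first show that all other feasible sets can be priced out. Let $\mu(X)$ count, over all copies, the elements of $B_1\cap B_2$ missing from $X$ and the elements outside $B_1\cup B_2$ present in $X$. Let $T_i$ be the set $T$ in copy $i$. Define
$$\varphi(X)=(n|T|+1)\,\mu(X)+n|T|\cdot|X\cap\{a_1\}|-\sum_i|X\cap T_i|.$$
This is an affine function of the incidence vector of $X$, with integer coefficients.

If $\mu(X)>0$, then $\varphi(X)\ge1$. So let $\mu(X)=0$, which means that every copy uses an intermediate set. If $a_1\notin X$, the first copy uses $B_2$. It then contains $b$, so the second copy omits $a$, and so on. Thus $X$ is the off-set and $\varphi(X)=0$. If $a_1\in X$, then $\varphi(X)\ge0$, with equality exactly when every copy contains $T$. A copy containing $T$ does not use $B_2$, so it contains $a$ and therefore uses $B_1$.

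Hence $\varphi=0$ on the special sets and $\varphi\ge1$ on all other feasible sets. Given any intervals, let $\Omega$ be the sum of the absolute values of their endpoints, and let $K=2\Omega+1$. Shift each interval by $K$ times the corresponding coefficient of $\varphi$. This adds $K(\varphi(X)-\varphi(Y))$ to $c(X,Y)$, whose absolute value was at most $\Omega$. By (1), only special sets can then be optimal solutions, or worst-case alternatives for special sets. We may therefore assume that only the special sets are feasible.

Give $e_i$ the interval $[-3s_i,0]$, give $f_i$ the interval $[-2s_i,-2s_i]$, and give $a_1$ the interval $[-2\theta,-\theta]$. All other intervals are $[0,0]$.

Let $X$ be the on-set that contains $f_i$ exactly for $i\in I$, and put $s(I)=\sum_{i\in I}s_i$. Against another on-set, a difference at index $i$ contributes $s_i$ to $c$ if $i\in I$, and $2s_i$ otherwise. Against the off-set, $c=-\theta+3s(I)+2(\theta-s(I))$. Thus
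$$Z(X)=\max\{2\theta-s(I),\ \theta+s(I)\}.$$
The off-set has regret at least $2\theta$, as the on-set containing all $f_i$ shows. So $Z^*=3\theta/2$ if and only if $s(I)=\theta/2$ for some $I$. □

**Remark 2.** Theorem 1 also needs the program to be deterministic. Take a CNF formula in $n$ variables in which one variable is forced to be true and every variable is forced to equal a duplicate. Satisfiability remains NP-hard for such formulas. Let $E$ be the set of $2n$ literals, and identify each assignment with its set of true literals.

No two satisfying assignments differ by a single exchange. Hence the $n$-subsets of $E$ that are *not* satisfying assignments are the bases of a sparse paving matroid. A nondeterministic ordered decision diagram of polynomial size recognizes them. It counts the chosen elements and guesses either a violated clause or a variable that does not have exactly one literal chosen.

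The complement of a satisfying assignment is a base. So by (7), with all intervals $[0,1]$, we have $Z^*<n$ if and only if the formula is satisfiable.

## 6. Conclusion

The tractability of interval minmax regret selection is an instance of a general fact. Whenever the feasible sets form a matroid and are given by a deterministic tree program, the regret problem can be solved exactly in quasi-polynomial time. Under ETH the logarithmic exponent is optimal. Dropping the matroid property, the tree program or its determinism leads to NP-hardness.

For minor-closed classes of networks and of matroids over a fixed finite field, bounded width is the exact boundary of polynomial solvability, provided P ≠ NP. Every class in Corollary 1(a) contains the selection problem, which is NP-hard with two explicit scenarios [3]. The separation between interval and scenario uncertainty found in [3] therefore holds for all these classes.

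The exponents in our polynomial algorithms are large, and we have not tried to reduce them. We also leave open the classification of minor-closed classes of arbitrary matroids.
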